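# A short proof of the stability phase diagram of a collaborative-filtering drift equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that learns from the clicks it induces may spread attention evenly, focus everybody on one item, or split its audience. Bellina, Castellano, Pineau, Iannelli and De Marzo found these three phases in a model of user–user collaborative filtering with similarity bias $\alpha$ and popularity bias $\beta$. They located the transitions through the stability, under the model's drift equation, of the stationary states in which each user rates some set of items equally. We give a short and elementary proof of that classification, for any numbers of users and items and without linearization. For $\beta<1$ the only stable state of this kind is disorder. For $\beta>1$ the stable ones are the consensus states and, exactly when $\alpha>1$, the polarized states. We also show that no stationary state of any other kind is stable if $\beta<1$, or if $\beta>1$ and $\alpha\le1$. All results concern the deterministic drift equation.

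## I. Introduction

Recommendation algorithms are trained on choices that they helped to produce. This feedback is suspected of confining users to filter bubbles [1], and in stylized opinion models personalized information can indeed prevent consensus [2]. Bellina *et al.* [3] studied the question for user–user collaborative filtering. Their main analytical result is a phase diagram with a disordered, a consensus and a polarized phase, and with thresholds $\beta_c=1$ and $\alpha_c=1$.

The derivation in Ref. [3] (Sec. IV B and Appendices D and E) is the only one we know. It expands the drift around each stationary state at a limit value of the parameters ($\alpha=\infty$, $\alpha=0$ or $\beta=\infty$), and uses further expansions to return to finite values. Single-item states are tested against a symmetric one-parameter perturbation. General perturbations, several groups of users, and states using only some of the items are treated by analogy.

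Related equations arise for nonlinear urns. Laruelle and Pagès [4, Prop. 2.3] found the equilibria of a single urn, and proved uniqueness under concave reinforcement and irreducible bistochastic replacement by combining the smallest coordinate with Jensen's inequality. Our argument for $\beta<1$ is a dynamical version of that idea. Similar lower bounds are used for urns on networks [5, 6], and following an extreme agent is standard in consensus theory [7]. Two strongly reinforced urns with a fixed coupling are studied in Refs. [8, 9]. These urn results do not cover couplings that depend on the current similarity of the users, which is what produces $\alpha_c$.

In this paper we replace the expansions by one observation: the recommendation made to a user is an *average* over users, so it inherits any bound that all users satisfy. The phase diagram then follows from four scalar differential inequalities. We never differentiate or expand the similarity, and we need no result from the works above.

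## II. Definition of the model

There are $N\ge2$ users and $M\ge2$ items. A *state* $x$ assigns to each user $u$ a probability vector $x_u=(x_{u1},\dots,x_{uM})$ of normalized ratings, written $\hat r_{ui}$ in Ref. [3]. For $\alpha,\beta\in[0,\infty)$ set

$$
s_{uv}=\frac{x_u\cdot x_v}{\|x_u\|\,\|x_v\|},\qquad
W_{uv}=\frac{s_{uv}^{\alpha}}{\sum_w s_{uw}^{\alpha}},\qquad
p_i(y)=\frac{y_i^{\beta}}{\sum_j y_j^{\beta}},
$$

where the norm is Euclidean and $0^0=1$. As in Ref. [3] we also allow $\alpha=\infty$, meaning that $W$ is the identity matrix.

All ratings start from a value $r_0>0$. At each step a random user $u$ adds one unit to the rating of an item, choosing item $i$ with probability

$$
F_{ui}(x)=\sum_v W_{uv}\,p_i(x_v). \tag{1}
$$

The weights $W_{uv}$ are nonnegative and satisfy $\sum_vW_{uv}=1$.

## III. Behavior for limit values of the parameters

Three limits suggest which states to examine.

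- **Disorder:** $x_{ui}=1/M$ for all $u$ and $i$. This is the natural state for $\beta=0$, where clicks are uniform.
- **Consensus:** each user $u$ has $x_{ui_u}=1$ for some item $i_u$, and all the $i_u$ coincide. This is natural for $\alpha=0$ and large $\beta$, where everybody receives the same recommendation.
- **Polarization:** again $x_{ui_u}=1$ for every $u$, but the $i_u$ do not all coincide. This is natural for $\alpha=\infty$ and large $\beta$, where users reinforce only their own choices.

Consensus and polarized states are called *single-item* states. We call a state *flat* if every $x_u$ is uniform on its support $S_u=\{i:x_{ui}>0\}$. The three types above are flat. So are the remaining stationary states considered in Ref. [3], in which users rate $m$ items equally, with $1<m<M$.

## IV. Phase diagram and associated transitions

### A. Drift equation

The analysis of Ref. [3] neglects diffusion and studies the equation $dx/dt=(F(x)-x)/(t+Mr_0)$. In the time $\tau=\ln[1+t/(Mr_0)]$ it reads

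$$
\dot x_{ui}=F_{ui}(x)-x_{ui}. \tag{2}
$$

A *trajectory* is a solution of Eq. (2), for $\tau\ge0$, in the set of states. One exists from every state by Peano's construction, because $F$ maps this compact convex set continuously into itself. We do not need uniqueness. A trajectory is *positive* if all ratings are initially positive. They then remain positive, since $\dot x_{ui}\ge-x_{ui}$.

A state is *stable* if it is asymptotically stable: trajectories starting close enough to it stay close and converge to it. It is *unstable* if some fixed neighborhood of it is left by trajectories starting arbitrarily close to it.

**Theorem.** *For Eq. (2), with any $N,M\ge2$ and $\alpha\in[0,\infty]$, the following hold.*

*(a) If $0\le\beta<1$, disorder is stable and attracts every positive trajectory. Every other state is unstable.*

*(b) If $\beta>1$, every flat stationary state that is not single-item is unstable. This includes disorder.*

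*(c) If $\beta>1$, every consensus state is stable. If also $\alpha>1$, every polarized state is stable.*

*(d) If $\beta>1$ and $\alpha\le1$, every polarized state has a neighborhood in which no positive trajectory can remain forever. It is therefore unstable and attracts no positive trajectory.*

We use one fact from calculus. The minimum or maximum of finitely many $C^1$ functions is locally Lipschitz, and at almost every time its derivative equals that of any function attaining it. Differential inequalities for such extrema hold almost everywhere and can be integrated as usual.

### B. Stability analysis

#### 1. The transition in the popularity bias

*Proof of (a).* We follow the smallest rating along a positive trajectory. Put $z=M\min_{u,i}x_{ui}\in(0,1]$. By concavity $\sum_jx_{vj}^\beta\le M^{1-\beta}$, so $p_i(x_v)\ge z^\beta/M$ for all $v$ and $i$. The average (1) obeys the same bound. Hence

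$$
\dot z\ge z^\beta-z, \tag{3}
$$

which integrates to

$$
1-z(\tau)^{1-\beta}\le\bigl[1-z(0)^{1-\beta}\bigr]e^{-(1-\beta)\tau}.
$$

Normalization gives $|x_{ui}-1/M|\le1-z$. Thus disorder is stable and attracts every positive trajectory. Such trajectories start arbitrarily close to any state, so every other state is unstable. ∎

*Proof of (b).* We first note that any stationary state splits into groups that do not interact. Let $\alpha<\infty$. Stationarity gives $x_{ui}\ge W_{uv}p_i(x_v)$, so $s_{uv}^\alpha>0$ implies $S_v\subseteq S_u$, and by symmetry $S_v=S_u$. In other words,

$$
S_u\ne S_v\quad\Longrightarrow\quad \alpha>0\ \text{ and }\ S_u\cap S_v=\varnothing. \tag{4}
$$

Now take a flat stationary state in which some support $S$ has $m\ge2$ items. Give all the users with support $S$ a common rating vector $y$ supported in $S$. By (4), the weights between these users and the others remain zero, as they trivially do for $\alpha=\infty$. We therefore obtain a trajectory by keeping the other users at rest and solving $\dot y=p(y)-y$.

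Fix $i\in S$. Let $y_i=z$, and let the other items of $S$ share $1-z$ equally; the equation preserves this form. For $1/m<z<1$ the entry $z$ is strictly the largest, so $\sum_jy_j^\beta<z^{\beta-1}\sum_jy_j=z^{\beta-1}$. Hence

$$
\dot z=\frac{z^\beta}{\sum_jy_j^\beta}-z>0. \tag{5}
$$

Thus $z\to1$ from every initial value in $(1/m,1)$, however close to the flat value $1/m$. ∎

#### 2. The transition in the similarity bias

Let $\beta>1$ and fix a single-item state with items $i_u$. We measure the distance of an arbitrary state from it by

$$
\epsilon=\max_u\,(1-x_{ui_u}).
$$

*Proof of (c).* Let $\epsilon\le1/2$. For every user $v$,

$$
1-p_{i_v}(x_v)\le\frac{\sum_{j\ne i_v}x_{vj}^\beta}{x_{vi_v}^\beta}\le(2\epsilon)^\beta .
$$

If $i_u\ne i_v$, then $x_u\cdot x_v\le x_{vi_u}+(1-x_{ui_u})\le2\epsilon$, and both norms are at least $1/2$. Since $s_{uu}=1$, this gives $W_{uv}\le s_{uv}^\alpha\le(8\epsilon)^\alpha$ for finite $\alpha$.

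In the sum $1-F_{ui_u}=\sum_vW_{uv}[1-p_{i_u}(x_v)]$, apply the first bound to the users with $i_v=i_u$ and the second to the rest. The result is

$$
\dot\epsilon\le(2\epsilon)^\beta+N(8\epsilon)^\alpha-\epsilon . \tag{6}
$$

The term containing $\alpha$ is absent for a consensus state, and also for $\alpha=\infty$. In every case covered by (c), the positive terms thus have exponents greater than one. So there is $\epsilon_0>0$ such that $\dot\epsilon\le-\epsilon/2$ whenever $\epsilon\le\epsilon_0$. Every trajectory with $\epsilon(0)<\epsilon_0$ then satisfies $\epsilon(\tau)\le\epsilon(0)e^{-\tau/2}$. ∎

*Proof of (d).* Choose two items $i\ne j$ used in the polarized state, and let $A=\{u:i_u=i\}$ and $B=\{v:i_v=j\}$. There may be any number of other groups. We follow the attention that $A$ and $B$ pay to each other's item,

$$
z=\frac1{|A|}\sum_{u\in A}x_{uj}+\frac1{|B|}\sum_{v\in B}x_{vi},
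$$

which is the mean of $x_{uj}+x_{vi}$ over $(u,v)\in A\times B$. Since $\alpha\le1$, and since norms and similarities are at most one, each such pair satisfies

$$
s_{uv}^\alpha\ge s_{uv}\ge x_u\cdot x_v\ge(1-\epsilon)(x_{uj}+x_{vi}).
$$

As $\epsilon\to0$ we have $p_j(x_v)\to1$ and, if $\alpha>0$, also $\sum_ws_{uw}^\alpha\to|A|$. Throughout a small enough neighborhood of the polarized state, therefore,

$$
W_{uv}\,p_j(x_v)\ge\frac{3}{4|A|}\,(x_{uj}+x_{vi}).
$$

This holds for $\alpha=0$ too, because the left side then tends to $1/N$ and the right side to zero.

Summing over $v\in B$ and averaging over $u\in A$ gives $\frac1{|A|}\sum_{u\in A}F_{uj}\ge\frac34\frac{|B|}{|A|}z$. Adding the same inequality with the two groups exchanged, we find

$$
\dot z\ge\left[\frac34\left(\frac{|B|}{|A|}+\frac{|A|}{|B|}\right)-1\right]z\ge\frac z2 . \tag{7}
$$

A positive trajectory has $0<z\le2$, so it cannot satisfy Eq. (7) forever. ∎

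This completes the proof of the theorem. The proofs of (c) and (d) also apply at the limit value $\beta=\infty$, where $p_{i_v}(x_v)=1$ as soon as $\epsilon<1/2$.

Adding the two groups is what settles the critical value $\alpha=1$. There, the attraction exerted by another group and the relaxation toward one's own item are of the same order, so the drift of a single group depends on the group sizes. In Eq. (7) the sizes enter only through a number plus its reciprocal, which is always at least 2.

## V. Conclusions

We have recovered the phase diagram of Ref. [3]. Among the flat stationary states of the drift equation, the stable ones are exactly:

- **disorder**, for $\beta<1$ and any $\alpha$;
- **consensus**, for $\beta>1$ and $\alpha\le1$;
- **consensus and polarization**, for $\beta>1$ and $\alpha>1$.

Equation (6) shows why both thresholds equal one. Near a single-item state, deviations are fed at order $\epsilon^\beta$ from within a group and at order $\epsilon^\alpha$ from other groups, while they are diluted at order $\epsilon$. The proof covers arbitrary perturbations and any number of groups. It also shows that for $\beta<1$ disorder attracts all positive initial conditions, not only nearby ones.

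Ref. [3] interprets the instability of the $m$-item states as the absence of a fourth phase. That instability is contained in (a) and (b). Excluding *every* other stable stationary state is a stronger statement. It follows from (a) when $\beta<1$, and from the Appendix when $\beta>1$ and $\alpha\le1$ or $\alpha=\infty$. For $\beta>1$ and $1<\alpha<\infty$ there can be stationary states that are not flat, and neither Ref. [3] nor this paper determines their stability. We also make no claim about global convergence for $\beta>1$, about the line $\beta=1$, or about the effect of the neglected noise.

## Appendix: Stationary solutions

The following complement is not used in the proof of the theorem. Its idea is that of Hilbert's projective metric [10, 11]: positive averaging shrinks the spread of ratios, and a power $\alpha\le1$ cannot restore it.

**Proposition.** *Let $\beta>1$, and let $\alpha\le1$ or $\alpha=\infty$. Then every stationary state of Eq. (2) is flat. In particular, for $\beta>1$ and $\alpha\le1$ the consensus states are the only stable stationary states.*

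*Proof.* It suffices to show that $x_u=p(x_u)$ for every $u$, since then $x_{ui}^{\beta-1}$ is constant on $S_u$. For $\alpha=\infty$ this is the stationarity condition itself. For $\alpha=0$ it holds because $x_u=F_u(x)$ does not depend on $u$.

Let $0<\alpha\le1$, and let $G$ be the set of users with a given support $S$. By (4), they give weight only to one another, so it is enough to prove that their rating vectors coincide. Take $u,v\in G$, and let $a$ and $b$ be the minimum and maximum of $x_{ui}/x_{vi}$ over $i\in S$.

Suppose that $a<b$. Every $x_w$ with $w\in G$ is positive on all of $S$, so

$$
a<\frac{x_u\cdot x_w}{x_v\cdot x_w}<b .
$$

Moreover,

$$
\frac{W_{uw}}{W_{vw}}=c\left(\frac{x_u\cdot x_w}{x_v\cdot x_w}\right)^{\alpha},
$$

with $c>0$ independent of $w$. Hence $ca^\alpha W_{vw}<W_{uw}<cb^\alpha W_{vw}$. Multiply by $p_i(x_w)$ and sum over $w\in G$. Stationarity gives $ca^\alpha<x_{ui}/x_{vi}<cb^\alpha$ for all $i\in S$. Thus $b/a<(b/a)^\alpha$, which is impossible for $\alpha\le1$. So $a=b$, and normalization gives $x_u=x_v$.

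The last assertion now follows from parts (b)–(d) of the theorem. ∎

Some restriction on $\alpha$ is necessary. Take $N=M=2$, $\beta=2$, $x_1=(2/3,1/3)$ and $x_2=(1/3,2/3)$, so that $s_{12}=4/5$. Choose $\alpha\approx5.61$ with $(4/5)^\alpha=2/7$. Then $F_{11}=\frac79\cdot\frac45+\frac29\cdot\frac15=\frac23$. By symmetry the state is stationary, although it is not flat.
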